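\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\KL}{d_{\mathsf{KL}}}
\newcommand{\TG}{\mathsf{T}_{\mathsf{GNN}}}
\newcommand{\TM}{\mathsf{T}_{\mathsf{MSPRT}}}
\allowdisplaybreaks

\begin{document}
\title{A Cut Law for Sequential Classification\\ with Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
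\maketitle

\begin{abstract}
A spreading message can be classified by letting a graph neural network (GNN) score every user, adding the scores, and stopping once their softmax is confident. Toma and Huleihel analyzed this rule under the assumption that it reproduces the likelihood ratios up to a constant factor. We determine when local scores can replace the likelihood. We study hidden Markov flows on a known graph, in which one parent changes a user's transition probabilities by a factor of at most $e^\beta$. For every graph and every family of receptive fields, the information lost by the best added scores is at most $2\beta$ times the number of edges that must be cut to split the graph into receptive fields. In the worst case over models, it is at least $\beta/2$ times this number, up to $O(\log\beta)$ per edge. For graphs of bounded degree and classes that separate at an exponential rate, we obtain a dichotomy. If the graph is hyperfinite, GNNs of fixed depth come arbitrarily close to the error exponent and delay of the sequential likelihood test. Otherwise, for any prescribed factor, some model with user-dependent kernels makes every GNN of fixed depth and bounded scores lose that factor. On trees of arbitrary degrees, the loss decays exponentially with the depth when messages are passed from children to parents.
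\end{abstract}

\section{Introduction}

A platform that monitors a message has to label it while it is still spreading. When the law of the spread is known under each label, the multihypothesis sequential probability ratio test (MSPRT) does this with asymptotically minimal delay \cite{BV,DTV}. In practice the likelihood is rarely available, and it is replaced by the output of a graph neural network.

Toma and Huleihel \cite{TH} turned this replacement into a sequential rule. Their network gives each user one score per class, adds the scores over users, and thresholds the softmax of the sums. Their guarantees assume that a quantity $\xi$, the largest multiplicative discrepancy between the softmax odds and the likelihood ratio, is bounded uniformly in time. This is attainable when the observed user types form a Markov process, because the log-likelihood is then a sum of local terms. However, observed types are compressed or noisy versions of the users' states, and a function of a Markov process is usually not Markov. The likelihood then couples users who are arbitrarily far apart. In this paper we find how much of it a sum of local scores can recover. The answer is a combinatorial property of the graph.

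\paragraph{Related work.} Sequential misinformation detection was formulated for a Markov chain in \cite{Wei}, for partially observed flows in \cite{OAH}, and for several classes in \cite{TH}. Recent work treats sequential tests for Markov data \cite{Sethi} and sequential tests built from trained classifiers \cite{HS}. The expressive power of GNNs is studied in \cite{Xu,Loukas}, and \cite{BFJ} identifies the best local classifier for individual nodes of a sparse random graph. Our benchmark is the best test that sees the whole graph.

Cutting a graph into small pieces is a standard way to approximate partition functions \cite{JS} and constraint satisfaction problems \cite{RWZ}. Graph families in which this takes few edges are called hyperfinite \cite{Elek}. For bounded degrees, the pieces can be found locally \cite{HKNO}, and every property of such graphs is testable \cite{NS}. Our general upper bound uses these ideas. In the other direction, sparse parities on an expander are known to look independent on small sets \cite{Siegel}. In ergodic theory, the Ornstein--Weiss example \cite{OW} produces more independent bits per site than it consumes, and Bartholdi and Kielak \cite{Bar} constructed linear maps of this kind on every non-amenable group. Our lower bound is a quantitative counterpart of these constructions for arbitrary finite graphs. It uses a fractional relaxation of hyperfiniteness, as in \cite{Lov}, and the rounding of \cite{KT}. On trees we use Birkhoff's contraction \cite{Bir}, a familiar tool for hidden Markov chains \cite{AZ}.

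\paragraph{Main contributions.} All our results concern hidden Markov flows with bounded parental influence on a known graph. First, we show that the worst-case information loss of added local scores is governed by a minimum cut (Theorem~\ref{th:cut}). The main new step is the lower bound. It holds on every graph, with no assumption of expansion, girth or symmetry, and it matches the upper bound within a factor of four as the influence bound grows. Second, we characterize the bounded-degree graphs on which fixed-depth GNNs can approach the MSPRT for all exponentially separated models with finitely many user profiles. They are exactly the hyperfinite graphs, and on all others the worst-case loss is unbounded (Theorem~\ref{th:dich}). At a fixed deadline, the obstruction extends to unbounded scores and growing receptive fields (Theorem~\ref{th:deadline}). Third, on trees we give an explicit GNN whose loss is exponentially small in its depth, whatever the degrees. For exponentially separated classes, depth $O(\log\log(1/a))$ then matches the MSPRT at error level $a$, up to a constant factor in $a$ (Theorem~\ref{th:tree}).

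\paragraph{Notation.} Logarithms are natural, $[M]=\{0,\ldots,M-1\}$, and $\KL$ is the Kullback--Leibler divergence. We write $z_S$ for the restriction of a vector $z$ to a set $S$. Degrees, distances and connectivity ignore the directions of edges. For a vertex set $S$, we let $\vol(S)$ be the sum of its degrees, $\partial(S)$ the number of edges with exactly one end in $S$, and $e(S)=(\vol(S)+\partial(S))/2$ the number of edges with at least one end in $S$.

\section{Problem Definition}

We first describe the flow model, and then the classifiers and the way we compare them.

\subsection{Information flow model}

\paragraph{Hidden states and observed types.} Users $1,2,\ldots$ are numbered in the order in which they share the message. They are the vertices of a directed graph $\calG=(\calV,\calE)$ whose edges point from earlier to later users. The parents $\pa(v)$ of $v$ are its in-neighbors, and $\calG_n$ is the graph induced on the first $n$ users. The graph is deterministic, known, and the same under all hypotheses.

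User $v$ has a hidden state $Y_v$ in a finite set, and we observe its type $Z_v=g_v(Y_v)$. Under hypothesis $\calH_k$, $k\in[M]$, the conditional law of $Y_v$ given all earlier states is $\alpha_{k,v}(\cdot\,|\,Y_{\pa(v)})$. We assume that every type of $v$ has positive probability under each of these conditional laws. The map $g_v$ and the kernels $\{\alpha_{k,v}\}_k$ are known, and we call them the \emph{profile} of $v$. We write $\bP_k$ and $\bE_k$ for probability and expectation under $\calH_k$, and $f_k(z_1^n)>0$ for the likelihood of the first $n$ types.

\begin{definition}
A model has \emph{influence at most} $\beta>0$ if
\begin{equation}\label{eq:infl}
\alpha_{k,v}(y|x)\le e^{\beta}\alpha_{k,v}(y|x')
\end{equation}
for all $k,v,y$, whenever $x$ and $x'$ differ in the state of one parent. A model on an infinite graph is \emph{separated} if there are $\rho>0$ and $n_0$ such that
\begin{equation}\label{eq:sep}
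\sum_{z_1^n}\sqrt{f_k(z_1^n)f_j(z_1^n)}\le e^{-\rho n}\qquad\text{for all }j\ne k\text{ and }n\ge n_0.
\end{equation}
It is \emph{admissible} if it is separated, has finite influence, and has finitely many distinct profiles.
\end{definition}

Condition \eqref{eq:sep} is the Hellinger decay used in \cite{TH} to bound stopping times. Condition \eqref{eq:infl} places no limit on the number of hidden states, and $\beta$ may be large.

\subsection{Problem statement}

\paragraph{Pooled statistics.} Let $\calG$ be finite. A \emph{receptive family} $\calS$ is a collection of vertex sets that contains all singletons and is closed under taking subsets. A statistic is \emph{$\calS$-pooled} if it has the form $F(z)=\sum_{S\in\calS}F_S(z_S)$, for arbitrary real functions $F_S$. The main example is the family of subsets of balls of radius $r$. We define the \emph{pooled information} by
\begin{equation}
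I_{\calS}(f_k\|f_j)\triangleq\sup\left\{\bE_kF:\ F\text{ is $\calS$-pooled and }\bE_je^{F}\le1\right\}.
\end{equation}
This is the evidence for $k$ that such a statistic can collect, subject to the usual condition that controls its error under $j$. Without the pooling restriction, the supremum is $\KL(f_k\|f_j)$. If a law $q$ has the same marginal as $f_k$ on every $S\in\calS$, then $\bE_kF=\bE_qF$, and Jensen's inequality gives
\begin{equation}\label{eq:dual}
I_{\calS}(f_k\|f_j)\le\KL(q\|f_j).
\end{equation}
Given pooled scores $\{\Lambda_k\}_{k\in[M]}$, the constant of \cite{TH} is determined by
\[
\log\xi=\max_{k,j,z}\left|\Lambda_k(z)-\Lambda_j(z)-\log\frac{f_k(z)}{f_j(z)}\right|.
\]
Taking $F=\Lambda_k-\Lambda_j-\log\xi$ shows that
\begin{equation}\label{eq:xi}
\KL(f_k\|f_j)-I_{\calS}(f_k\|f_j)\le2\log\xi.
\end{equation}

\paragraph{Sequential decision rule.} A \emph{GNN of depth $r$} gives user $v$ scores $\{\varphi_{k,v}\}_{k\in[M]}$. At time $n$, these are functions of the ball of radius $r$ around $v$ in $\calG_n$, labeled with its types, its profiles, and the position of each edge in the list of its child's parents. The GNN is \emph{shared} if all users apply the same function of the isomorphism class of this labeled ball. Every message-passing network with $r$ layers has depth $r$ in this sense. Conversely, with node identifiers and enough width, $r+1$ layers compute any function of the ball \cite{Loukas}.

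Let $\Lambda_k(n)=\sum_{v\le n}\varphi_{k,v}$. At level $a\in(0,1)$, the rule of \cite{TH} stops at
\begin{equation}\label{eq:rule}
\boxed{\;\TG(a)=\inf\left\{n\ge1:\ \frac{e^{\Lambda_k(n)}}{\sum_{j}e^{\Lambda_j(n)}}\ge\frac1{1+a}\ \text{ for some }k\right\}\;}
\end{equation}
and declares that $k$. We write $\mathsf{err}(a)$ for the largest probability, over the hypotheses, of stopping with a wrong label. The MSPRT, with stopping time $\TM(a)$, is the same rule with $\Lambda_k(n)=\log f_k(Z_1^n)$. Our question is the following.
\begin{quote}
\emph{On which graphs, and at what depth, can the rule \eqref{eq:rule} be as fast and as reliable as the MSPRT?}
\end{quote}

\section{Main Results}

We begin with a law for the information lost on a finite graph. We then derive its consequences for classification, and finally sharpen it on trees.

\subsection{The cut law}

Let $\cut(\calG,\calS)$ be the least number of edges joining different parts, over all partitions of $\calV$ into members of $\calS$. We write $\cut(\calG,s)$ when $\calS$ consists of all sets of at most $s$ vertices.

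\begin{theorem}[Cut law]\label{th:cut}
Let $\calG$ be any finite graph, let $\calS$ be any receptive family, and put $\kappa=\cut(\calG,\calS)$.
\begin{enumerate}
\item[(a)] Every model with influence at most $\beta$ has $\calS$-pooled scores with $\xi\le e^{\beta\kappa}$. In particular, for all $k\neq j$,
\[
\KL(f_k\|f_j)-I_{\calS}(f_k\|f_j)\le2\beta\kappa.
\]
\item[(b)] For every $\beta\ge3$, there is a two-class model with influence at most $\beta$ in which $f_0$ and $f_1$ have the same marginal on every $S\in\calS$, so that $I_{\calS}(f_1\|f_0)=0$, and yet
\[
\KL(f_1\|f_0)\ge\frac{\beta\kappa}{2}-(7+\log\beta)|\calE|.
\]
\end{enumerate}
\end{theorem}

Part (a) is obtained by ignoring the cut edges. Part (b) says that, for large $\beta$, no use of overlapping receptive fields improves on this by more than a constant factor in the worst case. By \eqref{eq:xi}, it also shows that the best attainable $\xi$ is then $e^{\Theta(\beta\kappa)}$ in the worst case. Receptive fields need not be connected, so the theorem covers low-degree polynomial statistics as well. Theorem~\ref{th:tree} below shows that some correction term in (b) is necessary.

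\subsection{Classification on graphs of bounded degree}

We call an infinite graph $\calG$ \emph{hyperfinite} if
\begin{equation}\label{eq:hyp}
\lim_{s\to\infty}\ \sup_{n\geq1}\frac{\cut(\calG_n,s)}{n}=0.
\end{equation}
Lattices are hyperfinite, and so are trees and planar graphs of bounded degree. A graph for which the $\calG_n$ are expanders is not.

\begin{theorem}[Dichotomy]\label{th:dich}
Let $\calG$ be an infinite graph of bounded degree.
\begin{enumerate}
\item[(a)] If $\calG$ is hyperfinite, then for every admissible model and every $\zeta\in(0,1)$, there is a shared GNN of finite depth such that, for all small $a$ and all $k\in[M]$,
\begin{equation}\label{eq:good}
\mathsf{err}(a)\le a^{1-\zeta}\quad\text{and}\quad\bE_k\TG(a)\le\bE_k\TM(a^{1+\zeta})+1.
\end{equation}
The depth depends only on $\calG$, $\beta$, $\rho$ and $\zeta$.
\item[(b)] If $\calG$ is not hyperfinite, then for every integer $L\ge1$, there is an admissible two-class model for which no GNN of finite depth with uniformly bounded scores satisfies, for all small $a$,
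\begin{equation}\label{eq:bad}
\mathsf{err}(a)\le a^{1/L}\quad\text{and}\quad\bE_1\TG(a)\le L\cdot\bE_1\TM(a^{L}).
\end{equation}
\end{enumerate}
\end{theorem}

In this setting a shared GNN has bounded scores, since there are finitely many labeled balls. Also, \eqref{eq:good} implies \eqref{eq:bad} for large $L$. Hence the conclusion of (a) holds if and only if $\calG$ is hyperfinite, and no graph of bounded degree has an intermediate worst-case efficiency. In (b), one model defeats all depths, even if every user has its own score function.

When information accumulates at a steady rate, part (a) yields near-optimality among all sequential rules.

\begin{corollary}[Asymptotic stopping time]\label{cor:opt}
In the setting of Theorem~\ref{th:dich}(a), fix $k$. Suppose that $n^{-1}\log(f_k/f_j)(Z_1^n)\to I_{kj}\in(0,\infty)$ in $\bP_k$-probability for every $j\ne k$, and let $I_k=\min_{j\ne k}I_{kj}$. Then, as $a\to0$,
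\[
\bE_k\TG(a)\le(1+\zeta+o(1))\frac{\log(1/a)}{I_k}.
\]
Every sequential rule whose error probabilities are at most $a^{1-\zeta}$ has expected delay at least $(1-\zeta-o(1))\log(1/a)/I_k$ under $\calH_k$.
\end{corollary}

As in \cite{TH}, Theorem~\ref{th:dich} keeps the GNN fixed while $a\to0$. At a fixed deadline we can allow arbitrary scores and receptive fields that grow with the graph.

\begin{theorem}[Error at a deadline]\label{th:deadline}
For every $D$ and $\varepsilon>0$ there are $\beta,c,C>0$ with the following property. Let $\calG$ have $n$ vertices and degrees at most $D$, and suppose that $\cut(\calG,m)\ge\varepsilon n$. Then there is a two-class model with influence at most $\beta$ such that:
\begin{enumerate}
\item[(a)] a likelihood ratio test has both error probabilities at most $e^{-cn}$;
\item[(b)] if $1\le s\le m/4$ and $F$ is a sum of functions of at most $s$ types each, then the test that declares $\calH_1$ exactly when $F>0$ has an error probability of at least $e^{-Cs}$.
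\end{enumerate}
\end{theorem}

In this model the error exponent of a pooled test is limited by the size of a single receptive field, however many scores are added.

\subsection{Propagation trees}

Suppose now that every user has at most one parent. Fix a class $k$, and give each root a dummy parent with a single state. Starting from $\mu_v^{0}\equiv1$, pass messages from children to parents by
\begin{equation}\label{eq:bp}
\nu_v^{i}(x)=\sum_{y:\,g_v(y)=Z_v}\alpha_{k,v}(y|x)\prod_{u\text{ child of }v}\mu_u^{i-1}(y),\qquad
\mu_v^{i}(x)=\frac{\nu_v^{i}(x)}{\max_{x'}\nu_v^{i}(x')}.
\end{equation}
Set $\varphi_{k,v}=\log\max_x\nu_v^{r+1}(x)$. This is truncated belief propagation. It has depth $r$ and needs no identifiers, and a new user changes only the scores of its $r$ nearest ancestors.

\begin{theorem}[Depth on trees]\label{th:tree}
Let every user have at most one parent, with no bound on the number of children. Let the influence be at most $\beta$, and put $\theta=\tanh(\beta/2)$.
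\begin{enumerate}
\item[(a)] The scores above satisfy $|\Lambda_k(n)-\log f_k(Z_1^n)|\le\beta\theta^rn$ for all $k$, $n$ and $Z_1^n$.
\item[(b)] If the model is separated, then a depth $r=(1+o(1))\log\log(1/a)/\log(1/\theta)$ gives, for all small $a$ and all $k$,
\[
\mathsf{err}(a)\le2Ma\quad\text{and}\quad\bE_k\TG(a)\le\bE_k\TM(a/2)+1.
\]
\item[(c)] On the path there is a two-class model with influence at most $\beta$, and the same profile at all users after the first, with the following property. For all $n$ and $r$, the family $\calS$ of subsets of radius-$r$ balls in $\calG_n$ satisfies
\[
\KL(f_1\|f_0)-I_{\calS}(f_1\|f_0)\ge\tfrac14(n-2r-1)(\theta^2/2)^{2r+1}.
\]
\end{enumerate}
\end{theorem}

Thus, in the worst case over trees and models with a given $\beta$, depth $\Theta(\log n)$ is necessary and sufficient to keep $\xi$ bounded up to time $n$. Part (a) needs no relation between $\theta$ and the degrees. An individual message may depend strongly on distant descendants, but few messages can do so at once.

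\section{Examples}

\paragraph{Information traces.} Consider a rooted tree with $\ell$ leaves. If messages pass only from parents to children, as in the convolution layer of \cite{TH}, then each score depends on one path from the source, regardless of the depth. Different leaves must lie in different parts, and a decomposition into $\ell$ paths is possible, so the cut is $\ell-1$. If a fixed fraction of the users are leaves and $\beta$ is large, the worst-case loss is therefore of order $\beta n$ at every depth. For a simple instance, give each user a hidden fair bit. Let a child's type be a noisy copy of its parent's bit under $\calH_1$, and a fresh fair bit under $\calH_0$. The two classes agree along every path from the source, and differ in the correlations between siblings. Reversing the direction of the messages reduces the loss to at most $4\beta\theta^rn$.

\paragraph{Grids.} On an $m\times m$ grid with $1\le r\le m/10$, balls of radius $r$ have cut $\Theta(m^2/r)$. Squares of side $r$ achieve this, and every row must be cut at least $m/(2r+1)-1$ times.

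\paragraph{Expanders.} Suppose that degrees are bounded and that $\partial(S)\ge h|S|$ whenever $|S|\le n/2$. Then $\cut(\calG,n/2)\ge hn/2$. In the model of Theorem~\ref{th:deadline}, a pooled test with error $\delta$ needs a receptive field of at least $\min\{n/8,C^{-1}\log(1/\delta)\}$ users. To match the error of the likelihood ratio test, a single score must see a constant fraction of the graph.

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:cut}}

For a vertex set $S$, define
\begin{equation}\label{eq:h}
h_{k,S}(z_S)\triangleq\sum_{y_S:\,g_v(y_v)=z_v\ \forall v\in S}\ \prod_{v\in S}\ \max_{y_{\pa(v)\setminus S}}\alpha_{k,v}(y_v|y_{\pa(v)}).
\end{equation}
By \eqref{eq:infl}, the maximum lies between $\alpha_{k,v}(y_v|y_{\pa(v)})$ and $e^{\beta|\pa(v)\setminus S|}\alpha_{k,v}(y_v|y_{\pa(v)})$, for any states of the parents outside $S$. Let $\mathcal P$ be a partition that cuts $\kappa(\mathcal P)$ edges. Multiplying over $v$ and summing over hidden states gives
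\begin{equation}\label{eq:part}
0\le\sum_{S\in\mathcal P}\log h_{k,S}(z_S)-\log f_k(z)\le\beta\,\kappa(\mathcal P).
\end{equation}
An optimal partition, together with \eqref{eq:xi}, proves part (a).

For part (b), we place hidden random bits on the edges and let each user reveal parities of the bits around it. We want every receptive field to reveal no more bits than it touches, and the whole graph to reveal more bits than exist. The first lemma finds such an allocation.

\begin{lemma}\label{lem:lp}
There are $x_v\ge0$ such that $\sum_{v\in S}x_v\le e(S)$ for all $S\in\calS$, and $\sum_{v\in\calV}x_v\ge|\calE|+\kappa/2$.
\end{lemma}

\begin{proof}
Maximize $\sum_vx_v$ subject to the constraints for $S\in\calS$, with no sign restriction. Replacing $x$ by its positive part preserves feasibility, since $\calS$ is closed under subsets and $e(\cdot)$ is monotone. So there is a nonnegative maximizer. By linear programming duality, the optimum equals
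\[
\sum_{S\in\calS}\lambda_Se(S)=|\calE|+\frac12\sum_{S\in\calS}\lambda_S\partial(S)
\]
for some $\lambda\ge0$ with $\sum_{S\ni v}\lambda_S=1$ for every $v$.

Following \cite{KT}, draw sets independently with probabilities proportional to $\lambda_S$, and assign each vertex to the first set containing it. This produces a partition into members of $\calS$. An edge $\{u,v\}$ is cut only if the first set that meets it contains exactly one of its ends. This has probability
\[
\frac{\sum_{S:\,|S\cap\{u,v\}|=1}\lambda_S}{\sum_{S:\,S\cap\{u,v\}\ne\emptyset}\lambda_S}\le\sum_{S:\,|S\cap\{u,v\}|=1}\lambda_S.
\]
Summing over edges gives $\kappa\le\sum_S\lambda_S\partial(S)$.
\end{proof}

\begin{lemma}[Locally independent parities]\label{lem:code}
Let $b\ge1$ be an integer, and attach $b$ variables over $\mathbb F_2$ to every edge. One can give each vertex $v$ at most $b\deg(v)$ linear forms in the variables of its incident edges, such that the forms belonging to any $S\in\calS$ are linearly independent, and the total number of forms satisfies
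\[
N\ge b|\calE|+b\kappa/2-6|\calE|.
\]
\end{lemma}

\begin{proof}
Take $x$ from Lemma~\ref{lem:lp}. Isolated vertices have $x_v=0$ and are discarded, so at most $2|\calE|$ vertices remain. Give $v$ a list of $\max\{0,\lfloor bx_v\rfloor-\deg(v)\}$ forms, chosen independently and uniformly among the forms in the variables of its incident edges. Since $x_v\le e(\{v\})=\deg(v)$, the list has length at most $b\deg(v)$.

A \emph{relation} is a nonempty set of list entries whose sum is zero. Its \emph{support} is the set of vertices that own them. For a fixed set of entries with support $S$, the sum is uniform among the forms in the $b\,e(S)$ variables on edges touching $S$. It therefore vanishes with probability $2^{-be(S)}$. If $S\in\calS$ occurs as a support, all its vertices have nonempty lists, and so at most $2^{be(S)-\vol(S)}$ sets of entries have support $S$. The expected number of relations whose support is connected and belongs to $\calS$ is thus at most
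\begin{equation}\label{eq:perc}
\sum_{S\text{ connected}}2^{-\vol(S)}\le2|\calE|.
\end{equation}
To see this inequality, keep each edge independently with probability $1/2$. A connected set $S$ is then a component with probability at least $2^{-e(S)}\ge2^{-\vol(S)}$, and there are at most $2|\calE|$ components.

Fix a choice of forms with at most $2|\calE|$ such relations, and delete one entry from each. Any relation splits into relations on the connected components of its support, because different components touch disjoint sets of edges. As $\calS$ is closed under subsets, no relation with support in $\calS$ remains. The rounding, the subtraction of degrees and the deletions each cost at most $2|\calE|$ forms. Hence $N\ge b\sum_vx_v-6|\calE|$.
\end{proof}

Adding noise turns these forms into a flow of bounded influence.

\begin{lemma}\label{lem:model}
For every integer $b\ge2$, there is a two-class model with influence at most $\beta_b\triangleq\log(b2^b)$, in which $Z_v$ consists of at most $b\deg(v)$ bits, and the following hold.
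\begin{enumerate}
\item[(i)] Under $\calH_0$ all observed bits are independent and fair. Under $\calH_1$ the same is true of the bits in any $S\in\calS$.
\item[(ii)] Under $\calH_1$, two disjoint vertex sets with no edge between them have independent types.
\item[(iii)] Under $\calH_1$, there are i.i.d.\ variables $C_e\in[0,\beta_b]$, with mean at most $2\log2$, such that
\[
\log\frac{f_1(Z)}{f_0(Z)}\ge\left(\frac{b\kappa}{2}-6|\calE|\right)\log2-\sum_{e\in\calE}C_e.
\]
\end{enumerate}
The profiles belong to a finite list that depends only on $b$ and the maximum degree.
\end{lemma}

\begin{proof}
For each edge $e$, its earlier end draws a uniform $U_e\in\mathbb F_2^b$. Its later end receives $U'_e=U_e$ with probability $1-1/b$. Otherwise the edge is \emph{refreshed}, and $U'_e$ is a new uniform vector. All these choices are independent. Under $\calH_1$, the type $Z_v$ lists the forms of $v$ from Lemma~\ref{lem:code}, evaluated at $U_e$ on outgoing edges and at $U'_e$ on incoming edges. Under $\calH_0$, it is a fresh uniform string of the same length. The state $Y_v$ consists of $Z_v$ and the edge vectors held by $v$.

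A parent affects the law of $Y_v$ only through the factor $\bP(U'_e|U_e)\in[2^{-b}/b,1]$, so the influence is at most $\beta_b$. Every type has positive conditional probability, because the forms of one vertex are linearly independent. Claim (ii) and the claim about profiles follow from the construction.

For (i), condition on the set of refreshed edges. The bits in $S$ are then linear forms in independent uniform variables. These forms are linearly independent, since substituting $U'_e=U_e$ on the refreshed edges turns them into the independent forms of Lemma~\ref{lem:code}. Hence the bits are uniform.

For (iii), let $C_e=\beta_b$ if $e$ is refreshed, and $C_e=-\log(1-1/b)$ otherwise. Its mean is $\log2$ plus the binary entropy of $1/b$. The realized edge vectors and refreshments have probability $2^{-b|\calE|}\exp(-\sum_eC_e)$. They determine $Z$, so this is a lower bound on $f_1(Z)$. Since $f_0(Z)=2^{-N}$, the claim follows.
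\end{proof}

We can now prove part (b). Let $b$ be the largest integer with $b2^b\le e^\beta$. For $\beta\ge3$ we have $b\ge2$ and $b+1\le2\beta$, so maximality gives $b\log2\ge\beta-\log(4\beta)$. Taking expectations in Lemma~\ref{lem:model}(iii) and using $\kappa\le|\calE|$, we obtain
\[
\KL(f_1\|f_0)\ge\left(\frac{b\kappa}2-8|\calE|\right)\log2\ge\frac{\beta\kappa}2-\left(9\log2+\frac12\log\beta\right)|\calE|.
\]
Finally, $I_\calS(f_1\|f_0)=0$ by Lemma~\ref{lem:model}(i) and \eqref{eq:dual} with $q=f_0$. \qed

\medskip
We record one consequence for later use. Given $D$ and $\varepsilon$, fix an integer $b\ge2$ with $b\varepsilon/2-4D\ge6$. Suppose that the graph has at most $n$ vertices, degrees at most $D$, and $\kappa\ge\varepsilon n$. Then $|\calE|\le Dn/2$, and the right-hand side in Lemma~\ref{lem:model}(iii) has mean at least $4n$. Hoeffding's inequality gives
\begin{equation}\label{eq:large}
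\bP_1\left(\log\frac{f_1(Z)}{f_0(Z)}<3n\right)\le\exp\left(-\frac{4n}{D\beta_b^2}\right).
\end{equation}

\subsection{Proofs of Theorem~\ref{th:dich}(a) and Corollary~\ref{cor:opt}}

We first show that a small error per user is enough for the sequential rule.

\begin{lemma}\label{lem:transfer}
Let the model be separated, and suppose that for some $\tau\in[0,\rho]$,
\[
\left|\Lambda_k(n)-\Lambda_j(n)-\log\frac{f_k(Z_1^n)}{f_j(Z_1^n)}\right|\le\tau n\qquad\text{for all }k,j,n,Z_1^n.
\]
Put $n_a=\lceil4\rho^{-1}\log(1/a)\rceil$, and let $\xi_a\ge e^{\tau n_a}$. If $a$ is small enough in terms of $M$, $\rho$ and $n_0$, then
\[
\mathsf{err}(a)\le M\xi_aa\quad\text{and}\quad\bE_k\TG(a)\le\bE_k\TM(a/\xi_a)+1.
\]
\end{lemma}

\begin{proof}
If the rule has not stopped by time $n$, then $\sum_{j\ne k}e^{\Lambda_j(n)-\Lambda_k(n)}>a$. Take square roots and apply Markov's inequality and \eqref{eq:sep}. For $n\ge n_0$, this gives
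\begin{equation}\label{eq:tail}
\bP_k(\TG(a)>n)\le a^{-1/2}\sum_{j\ne k}\bE_ke^{(\Lambda_j(n)-\Lambda_k(n))/2}\le Ma^{-1/2}e^{-\rho n/2}.
\end{equation}
In particular, $\bP_k(\TG(a)>n_a)\le Ma^{3/2}$ and $\bE_k(\TG(a)-n_a)^+=O(a^{3/2})$.

If the rule declares $j\neq k$ by time $n_a$, then $f_j/f_k\ge1/(\xi_aa)$ at that time. By Ville's maximal inequality, this has $\bP_k$-probability at most $\xi_aa$. Thus $\mathsf{err}(a)\le(M-1)\xi_aa+Ma^{3/2}\le M\xi_aa$ for small $a$. Up to time $n_a$, the stopping condition of the MSPRT at level $a/\xi_a$ implies that of the GNN at level $a$. Hence $\min\{\TG(a),n_a\}\le\TM(a/\xi_a)$, which proves the bound on the delay.
\end{proof}

Next we need partitions that are computed locally. The following is a variant of the partition oracle of \cite{HKNO}.

\begin{lemma}\label{lem:local}
For every $D$, $s$ and $\varepsilon>0$, there are an integer $r$ and an isomorphism-invariant random partition of finite graphs of degree at most $D$ with the following properties. The parts are connected and have at most $s$ vertices. The law of the part containing $v$ is determined by the radius-$r$ ball around $v$. If the graph has $n$ vertices and $\cut(\calG,s)\le\varepsilon^2n$, the expected number of cut edges is at most $(1+3D)\varepsilon n$.
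\end{lemma}

\begin{proof}
Start with $W=\calV$. In each round, a \emph{candidate} is a connected set $S\subseteq W$ with $|S|\le s$ and at most $\varepsilon|S|$ edges to $W\setminus S$. The candidates draw independent uniform priorities. A candidate that beats all other candidates it intersects becomes a part and is removed from $W$. After $R$ rounds, the remaining vertices become singletons. Each round looks to distance at most $2s$, so we may take $r=2sR$. Charging each cut edge to the end removed first, we see that at most $\varepsilon n+D|W|$ edges are cut, where $W$ is the final remainder.

In any round, intersect an optimal partition with the current set $W$, and split its parts into connected components. At most $\varepsilon^2n$ edges join different components. The components that are not candidates therefore contain at most $2\varepsilon n$ vertices. A candidate intersects a bounded number of others, so it is removed with probability at least some $p=p(D,s)>0$. Hence the round removes at least $p(|W|-2\varepsilon n)$ vertices in expectation. After $R$ rounds, $\bE|W|\le2\varepsilon n+(1-p)^Rn$. Choose $R$ with $(1-p)^R\le\varepsilon$.
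\end{proof}

To prove Theorem~\ref{th:dich}(a), let $D$ bound the degrees, and choose $\varepsilon>0$ with $\tau\triangleq\beta(1+3D)\varepsilon\le\zeta\rho/8$. By \eqref{eq:hyp}, there is an $s$ with $\cut(\calG_n,s)\le\varepsilon^2n$ for all $n$. Let $S_v$ be the part containing $v$ when Lemma~\ref{lem:local} is applied to $\calG_n$, and set
\[
\varphi_{k,v}=\bE\left[|S_v|^{-1}\log h_{k,S_v}(Z_{S_v})\right],
\]
where the expectation is over the priorities only. This defines a shared GNN of depth $r$. Averaging \eqref{eq:part} gives $0\le\Lambda_k(n)-\log f_k(Z_1^n)\le\tau n$. Lemma~\ref{lem:transfer} now applies with $\xi_a=e^{\rho}a^{-\zeta/2}$. Since $M\xi_a\le a^{-\zeta}$ for small $a$, and $\TM$ grows as its level decreases, \eqref{eq:good} follows. \qed

\medskip
For Corollary~\ref{cor:opt}, fix $\eta\in(0,1)$. The MSPRT at level $a$ stops by time $\lceil(1+\eta)\log(1/a)/I_k\rceil$ with $\bP_k$-probability tending to one. It also satisfies \eqref{eq:tail}. Hence $\bE_k\TM(a)\le(1+o(1))\log(1/a)/I_k$, and \eqref{eq:good} gives the upper bound.

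For the lower bound, consider a rule with stopping time $\mathsf T$ and errors at most $\delta=a^{1-\zeta}$. Let $j$ attain $I_k$, and let $n=\lfloor(1-\eta)\log(1/\delta)/I_k\rfloor$. Changing measure on the event that $k$ is declared by time $n$ gives
\[
\bP_k(\mathsf T\le n)\le\delta+\delta^{\eta/2}+\bP_k\left(\log\frac{f_k(Z_1^n)}{f_j(Z_1^n)}>\left(1-\frac\eta2\right)\log\frac1\delta\right)\to0.
\]
As $\eta$ is arbitrary, the corollary follows. \qed

\subsection{Proof of Theorem~\ref{th:dich}(b)}

\paragraph{The model.} Let $D$ bound the degrees. Since \eqref{eq:hyp} fails, there is an $\varepsilon>0$ such that for every $s$, some $n$ satisfies $\cut(\calG_n,s)\ge2\varepsilon n$. Necessarily $n>s$. Starting from $\ell_0=0$, choose integers $s_i$ and $\ell_i$ in turn so that
\[
s_i\ge\max\{i(\ell_{i-1}+1),\,D\ell_{i-1}/\varepsilon\},\qquad\cut(\calG_{\ell_i},s_i)\ge2\varepsilon\ell_i.
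\]
Let the $i$th \emph{block} $\mathcal B_i$ be the graph induced on the users $\ell_{i-1}+1,\ldots,\ell_i$. Making the earlier users singletons cuts at most $D\ell_{i-1}$ edges, so $\cut(\mathcal B_i,s_i)\ge\varepsilon\ell_i$.

Independently on each block, use the model of Lemma~\ref{lem:model} for the family of all sets of at most $s_i$ vertices. We use the same $b$ on all blocks, chosen as in \eqref{eq:large}. Edges between blocks have no effect. Finally, append to every type an independent extra bit. It is fair under $\calH_0$, and it equals one with probability $(1+\gamma/2)/2$ under $\calH_1$, where $\gamma=1/(32L^3)$. Its log-likelihood ratio lies in $[-\gamma,\gamma]$. The extra bits ensure \eqref{eq:sep}, so the model is admissible.

\paragraph{The MSPRT is fast.} Consider the log-likelihood ratio at time $\ell_i$ under $\bP_1$. By \eqref{eq:large}, block $i$ contributes at least $3\ell_i$ with probability tending to one. By Lemma~\ref{lem:model}(iii), the earlier blocks contribute at least $-O(\ell_{i-1})=-o(\ell_i)$. The extra bits contribute at least $-\gamma\ell_i$. Hence $\bP_1(\TM(e^{-\ell_i})>\ell_i)\to0$. Together with the tail bound \eqref{eq:tail} for the MSPRT, this gives
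\begin{equation}\label{eq:fast}
\bE_1\TM(e^{-\ell_i})\le2\ell_i\qquad\text{for large }i.
\end{equation}

\paragraph{The GNN cannot see the parities.} Fix a GNN of depth $r$ with bounded scores, and let $X_t=\Lambda_1(t)-\Lambda_0(t)$ and $m_t=\bE_1X_t$. At level $e^{-B}$, the rule stops when $|X_t|\ge B$ and decides by the sign of $X_t$. A new user changes a bounded number of balls, so the increments of $X_t$ and $m_t$ are bounded by a constant $K$.

Let $\bQ$ be the law under which the blocks follow $\calH_0$ and the extra bits follow $\calH_1$. Balls have bounded size, $s_i\to\infty$, and the blocks are independent. By Lemma~\ref{lem:model}(i), all but a bounded number of balls have the same law under $\bQ$ and $\bP_1$. Hence $\bE_{\bQ}X_t=m_t+O(1)$. Under either law, the scores of users at distance more than $2r+1$ in $\calG_t$ are independent, so $X_t$ has variance $O(t)$. Chebyshev's inequality at finitely many equally spaced times, together with the bound on the increments, gives
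\begin{equation}\label{eq:conc}
\frac1n\max_{t\le n}|X_t-m_t|\to0\qquad\text{in probability, under both $\bP_1$ and $\bQ$.}
\end{equation}

\paragraph{The contradiction.} Suppose that \eqref{eq:bad} holds for all small $a$. Put $A=\ell_i/L$ and $n=4L\ell_i=4L^2A$. By \eqref{eq:bad} and \eqref{eq:fast}, $\bE_1\TG(e^{-A})\le n/2$. Hence $\bP_1(\max_{t\le n}|X_t|\ge A)\ge1/2$, and \eqref{eq:conc} shows that $\max_{t\le n}|m_t|\ge A/2$ for large $i$.

We next find a threshold at which small fluctuations cannot change the decision. Fix an integer $J>16KL^2$. For $0\le j\le J$, let $B_j=(1+j/J)A/4$, and let $t_j\le n$ be the first time at which $|m_t|\ge B_j$. Some $j<J$ satisfies $t_{j+1}-t_j\le n/J$. Since $Kn/J<A/4$, the sign of $m_t$ is constant on $[t_j,t_{j+1}]$. Let $B=(B_j+B_{j+1})/2$. Whenever $\max_{t\le n}|X_t-m_t|<A/(8J)$, the rule at level $e^{-B}$ stops during $[t_j,t_{j+1}]$ and decides according to this sign.

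By \eqref{eq:conc}, this event has probability tending to one under both $\bP_1$ and $\bQ$. Since $\mathsf{err}(e^{-B})\to0$, the decision must be $\calH_1$ for large $i$. On the first $n$ types we have $\bQ\le e^{\gamma n}\bP_0$. Therefore, for large $i$,
\[
\mathsf{err}(e^{-B})\ge\tfrac12e^{-\gamma n}=\tfrac12e^{-A/(8L)}.
\]
On the other hand, \eqref{eq:bad} gives $\mathsf{err}(e^{-B})\le e^{-B/L}\le e^{-A/(4L)}$. These bounds contradict each other as $i\to\infty$. \qed

\subsection{Proof of Theorem~\ref{th:deadline}}

Use Lemma~\ref{lem:model} for the family of all sets of at most $m$ vertices, with $b$ as in \eqref{eq:large}. Declare $\calH_1$ when $\log(f_1/f_0)\ge3n$. The error under $\calH_0$ is at most $e^{-3n}$ by Markov's inequality, and \eqref{eq:large} bounds the error under $\calH_1$. This proves (a).

For (b), let $X=F-\bE_0F$. If $X\equiv0$, the decision is constant and there is nothing to prove. Otherwise $X$ is a polynomial of degree at most $w=bDs$ in the observed bits. Bonami's lemma \cite[Section~9.1]{OD} states that a polynomial of degree at most $w$ in independent fair bits satisfies $\bE X^4\le9^w(\bE X^2)^2$. This applies under $\bP_0$. The first four powers of $X$ are sums of functions of at most $4s\le m$ types, so the first four moments of $X$ are the same under $\bP_1$.

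Let $\sigma^2=\bE X^2>0$. Under either law, H\"older's inequality gives $\bE|X|\ge\sigma^3/(\bE X^4)^{1/2}\ge3^{-w}\sigma$. Since $X$ is centered,
\[
\tfrac12\bE|X|=\bE X^+\le\sigma\,\bP(X>0)^{1/2}.
\]
Thus $\bP(X>0)\ge9^{-w}/4$, and likewise $\bP(X<0)\ge9^{-w}/4$. If $\bE_0F\ge0$, the test errs under $\calH_0$ whenever $X>0$. Otherwise it errs under $\calH_1$ whenever $X<0$. \qed

\subsection{Proof of Theorem~\ref{th:tree}}

Fix $k$ and $n$. The recursion \eqref{eq:bp} stabilizes after finitely many rounds. Denote the resulting messages and scores by $\mu_v^\infty$ and $\varphi_v^\infty$. By induction from the leaves, the probability of the types in the subtree of $v$, given that its parent has state $x$, equals $\mu_v^\infty(x)\exp(\sum_u\varphi_u^\infty)$, where the sum is over that subtree. At a root $\mu_v^\infty=1$, and so
\begin{equation}\label{eq:exact}
\log f_k(Z_1^n)=\sum_{v\le n}\varphi_v^\infty.
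\end{equation}

Let $d_v^i$ be the maximum minus the minimum of $\log(\mu_v^i/\mu_v^\infty)$, that is, Hilbert's projective distance between the two messages. By \eqref{eq:infl}, $e^{-\beta}\le\mu_v^\infty\le1$, so $d_v^0\le\beta$. Birkhoff's theorem \cite{Bir} states that a positive matrix $P$ whose cross-ratios $P_{xy}P_{x'y'}/(P_{xy'}P_{x'y})$ are at most $e^{\Delta}$ contracts this distance by the factor $\tanh(\Delta/4)$. In \eqref{eq:bp}, discard the states $y$ of zero probability; by \eqref{eq:infl} they do not depend on $x$. The remaining matrix is positive and has cross-ratios at most $e^{2\beta}$. Hence
\[
d_v^i\le\theta\sum_{u\text{ child of }v}d_u^{i-1}.
\]
Now sum over $v$. Each user is the child of at most one user, so the degrees disappear:
\[
\sum_vd_v^i\le\theta\sum_vd_v^{i-1}\le\cdots\le\beta\theta^in.
\]
Both $\mu_u^r$ and $\mu_u^\infty$ have maximum one, so $|\log(\mu_u^r/\mu_u^\infty)|\le d_u^r$ pointwise. By \eqref{eq:bp},
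\[
|\varphi_{k,v}-\varphi_v^\infty|\le\sum_{u\text{ child of }v}d_u^r.
\]
Summing over $v$ and using \eqref{eq:exact} proves (a).

For (b), take $r=\lceil\log(3\beta n_a)/\log(1/\theta)\rceil$. By (a), the hypothesis of Lemma~\ref{lem:transfer} holds with $\tau=2\beta\theta^r\le2/(3n_a)$, which is at most $\rho$ for small $a$. Since $e^{2/3}<2$, the lemma applies with $\xi_a=2$.

For (c), give each user a hidden fair spin in $\{-1,1\}$. Under $\calH_0$ the spins are independent. Under $\calH_1$ they form the symmetric Markov chain in which consecutive spins have correlation $\theta$. Its influence is $\log\frac{1+\theta}{1-\theta}=\beta$. Independently for each user, the type equals the spin with probability $1/2$, and is an erasure symbol otherwise.

Condition on the erasure pattern. Under $\calH_1$, the products of consecutive observed spins are independent of each other and of the first observed spin, and a product across distance $d$ has mean $\theta^d$. By Pinsker's inequality, it contributes at least $\theta^{2d}/2$ to $\KL(f_1\|f_0)$. Let $q$ be the law obtained by making all products with $d\ge2r+1$ fair. A ball of radius $r$ has diameter at most $2r$, so $q$ and $f_1$ agree on every ball. The expected number of products with $d=2r+1$ is $(n-2r-1)^+2^{-2r-2}$. By \eqref{eq:dual},
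\[
\KL(f_1\|f_0)-I_\calS(f_1\|f_0)\ge\KL(f_1\|f_0)-\KL(q\|f_0)\ge(n-2r-1)\,2^{-2r-3}\,\theta^{4r+2},
\]
as claimed. \qed

\section{Conclusion}

For hidden Markov flows of bounded influence on a known graph, the worst-case cost of replacing the likelihood by added local scores is governed by a minimum cut. On graphs of bounded degree, fixed-depth GNNs can approach the MSPRT for all admissible models exactly when the graph is hyperfinite. On trees, with separated classes, a doubly logarithmic depth suffices if messages are passed toward the source.

Our positive results show that good scores exist; we do not analyze how they are learned. The lower bounds on general graphs are worst-case statements, and they use kernels that vary between users. We leave open whether Theorem~\ref{th:dich}(b) remains true when all users must share one kernel.

\end{document}
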